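\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\newcommand{\Mfrak}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}

\title{A first-moment proof of the minimax bound\\ for structured prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured predictor outputs many labels at once, typically by maximizing a score that decomposes over a factor graph.
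Bello, Ghoshal and Honorio bounded the minimax excess Hamming risk of such predictors from below, using Assouad's lemma and an estimate of Hellinger distances.
In this work, we prove their bound from Bayes' rule and the expected difference of two counts.
The proof uses no distance between distributions and no variance or tail estimate for the counts.
It treats both noise regimes at once, and it improves the constant from $1/81$ to $1/27$.
\end{abstract}

\section{Introduction}

Tagging the words of a sentence and segmenting an image are examples of structured prediction, in which one input receives a whole vector of labels.
Factor graphs describe how these labels interact, and the Hamming loss counts how many of them are wrong.
A basic question is how many training examples a learner needs in this setting.

On the side of sufficiency, \citet{cortes2016} proved generalization bounds for arbitrary factor graphs.
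On the side of necessity, \citet[Theorem~1]{bello2019} showed that the minimax excess risk is at least
\begin{equation}\label{eq:source}
\frac1{81}\min\left(\frac{d-1}{\gamma m},\sqrt{\frac{d-1}{m}}\right),
\end{equation}
where $d\ge2$ is a combinatorial dimension of the class, $m\ge d$ is the sample size, and $\gamma\in[0,1/3]$ is a noise margin.
Their argument adapts that of \citet{massart2006} for binary classification.

Proofs of such bounds hide unknown bits in the labels of a shattered set.
The work lies in showing that each bit remains hard to guess, and there are two usual ways to do this.
One bounds the testing error by a divergence, passes from $m$ examples to one by a product rule, and then estimates the divergence for one example.
This is the route through the lemma of \citet{assouad1983} taken by both papers above.
Its shortest form known to us is that of \citet{hajek2019}, which uses the Bhattacharyya coefficient.
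The other way writes the posterior of the bit in terms of the gap between two label counts, and then studies how this gap fluctuates.
It does so through a second moment \citep{devroye1995,devroye1996} or through the exact binomial law \citep{kontorovich2019}.

Our contribution is a proof that starts from the same posterior but never studies the fluctuations.
A sample can make the learner confident only if the gap is large, and then the correct label is probably the one ahead.
So a learner that is often confident forces the correct label to have a large \emph{expected lead}, and this expectation is known by linearity.
In Theorem~\ref{thm:main} we obtain \eqref{eq:source} in this way, with a better constant.
In Theorem~\ref{thm:binary} we show that the same lines prove the bound of Massart and N\'ed\'elec.

\section{Preliminaries}

We use the setting of \citet{bello2019}, with input space $\gX$ and output space $\gY=\{0,1\}^l$.

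\paragraph{The Hamming loss.}
Predicting $y'$ when the output is $y$ costs $L_H(y',y)=\sum_{j=1}^l\Ind{y'_j\ne y_j}$.

\paragraph{Factor graphs and scoring functions.}
A factor graph $G$ has variables $1,\dots,l$ and a set $\Phi$ of factors, each attached to one or two variables.
Let $T$ be the set of pairs $(u,v)$ of distinct variables that share a factor.
We are given a class $\gF(G)$ of scores $f(x,y)=\sum_{\phi\in\Phi}f_\phi(x,y_\phi)$, where $y_\phi$ lists the labels attached to $\phi$.
A score predicts $f(x)=\arg\max_y f(x,y)$, with ties broken by a fixed rule.

\paragraph{Learning.}
An algorithm $\gA$ maps a sample $S$ of $m$ independent examples from a distribution $P$ on $\gX\times\gY$ to a predictor $\gA(S)$.
The risk of a predictor $f$ is $R_P(f)=\E_{(x,y)\sim P}[L_H(f(x),y)]$.
Write $\eta_j(x)=\bP[y_j=1\mid x]$.
The \emph{Bayes-Hamming predictor}, given by $f^*(x)_j=\Ind{\eta_j(x)\ge1/2}$, minimizes the risk by the following standard identity.

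\begin{proposition}\label{prop:excess}
For every $f:\gX\to\gY$,
\[
R_P(f)-R_P(f^*)=\sum_{j=1}^l\E_x\Big[\,|2\eta_j(x)-1|\;\Ind{f(x)_j\ne f^*(x)_j}\Big].
\]
\end{proposition}
\noindent(The short verification is in Appendix~\ref{app:proofs}.)
We say that $P$ has \emph{margin} $\gamma$ if $|2\eta_j(x)-1|\ge\gamma$ almost surely for every $j$.

\subsection{Minimax risk in structured prediction}

The minimax excess risk of a family $\gP$ of distributions is
\[
\Mfrak_m(\gP)=\inf_{\gA}\sup_{P\in\gP}\E_{S\sim P^m}\big[R_P(\gA(S))-R_P(f^*)\big].
\]
\citet{bello2019} require $\gA(S)\in\gF(G)$ and assume that a member of $\gF(G)$ attains the risk $R_P(f^*)$.
We use neither restriction, so our lower bound holds in particular under both.

\section{Elementary lower bound for structured prediction}

We first recall the dimensions introduced by \citet{bello2019}.

\begin{definition}[$\{0,1\}^2$-dimension]
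A class $\gG$ of functions $\gX\to\{0,1\}^2$ \emph{shatters} a finite set if every map from that set to $\{0,1\}^2$ is the restriction of a member of $\gG$.
The $\{0,1\}^2$-dimension of $\gG$ is the supremum of the sizes of shattered sets.
\end{definition}

For $(u,v)\in T$, let $f^{(0)}_{u,v}(x)$ be the pair $(y_u,y_v)$ that maximizes $f(x,y)$ when all other labels are held at $0$.
Let $\gF^{(0)}_{u,v}=\{f^{(0)}_{u,v}:f\in\gF(G)\}$.

\begin{definition}[max-$\{0,1\}^2$-dimension]
The max-$\{0,1\}^2$-dimension of $\gF(G)$ is the largest $\{0,1\}^2$-dimension among the classes $\gF^{(0)}_{u,v}$ with $(u,v)\in T$.
\end{definition}

The original statement leaves $\gP$ unspecified, and its proof takes $\gP$ to contain certain distributions on a shattered set.
We use the same construction and make this hypothesis explicit.
Let $\gP_\gamma$ consist of the distributions with margin $\gamma$ whose Bayes-Hamming predictor is, almost surely, some $f^{(0)}_{u,v}$ in coordinates $u,v$ and zero in the others.

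\begin{theorem}\label{thm:main}
Let $G$ be a factor graph with unary and pairwise factors, and let $\gF(G)$ have max-$\{0,1\}^2$-dimension $d\ge2$.
For all $\gamma\in[0,1/3]$, $m\ge d$ and $\gP\supseteq\gP_\gamma$,
\[
\Mfrak_m(\gP)\ \ge\ \min\left(\frac{d-1}{27\,\gamma m},\ \frac19\sqrt{\frac{d-1}{m}}\right),
\]
where the first term is $+\infty$ if $\gamma=0$.
In particular, $\Mfrak_m(\gP)$ is at least three times \eqref{eq:source}.
It is enough that $\gP$ contain the distributions $D_B$ defined below.
\end{theorem}

\begin{proof}
Put
\[
n=d-1,\qquad \eps=\max\Big(\gamma,\ \tfrac13\sqrt{n/m}\Big),\qquad p=\frac1{9m\eps^2},
\]
so that $0<\eps\le1/3$ and $np\le1$.

\paragraph{Construction of $D_B$.}
Choose $(u,v)\in T$ and points $x_1,\dots,x_d$ shattered by $\gF^{(0)}_{u,v}$.
For $B\in\{0,1\}^{n\times2}$, let $D_B$ give mass $p$ to each of the inputs $x_1,\dots,x_n$, and the remaining mass to the example $(x_d,(0,\dots,0))$.
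Given $x_i$ with $i\le n$, the pair $(y_u,y_v)$ takes the value $(1-B_{i1},1-B_{i2})$ with probability $(1-3\eps)/4$ and each other value with probability $(1+\eps)/4$.
All other labels are $0$.
Each of the events $y_u=B_{i1}$ and $y_v=B_{i2}$ then has probability $(1+\eps)/2$.
So $f^*(x_i)$ has the $i$th row of $B$ in coordinates $u,v$, and shattering gives $D_B\in\gP_\gamma$.

\paragraph{Reduction to estimation of one bit.}
Fix $\gA$, draw $B$ uniformly, and draw $S\sim D_B^m$.
Read coordinates $u,v$ of $\gA(S)(x_i)$ as guesses for $B_{i1},B_{i2}$.
By Proposition~\ref{prop:excess}, each wrong guess contributes $p\eps$ to the excess risk.
We show that each of the $2n$ guesses is wrong with probability at least $1/6$.
Then some $B$ has expected excess risk at least $np\eps/3=n/(27m\eps)$, which is the claimed bound.

\paragraph{Applying Bayes' rule.}
By symmetry, consider the bit $\theta=B_{i1}$, and condition throughout on the other bits of $B$.
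For $c\in\{0,1\}$, let $z_c$ be the example with input $x_i$, labels $(y_u,y_v)=(c,1-B_{i2})$, and zeros elsewhere.
Then $z_\theta$ has mass $a=p(1+\eps)/4$, while $z_{1-\theta}$ has mass $b=p(1-3\eps)/4$, and no other mass depends on $\theta$.
Define the lead of the correct example by
\[
W=\#\{\text{occurrences of $z_\theta$ in $S$}\}-\#\{\text{occurrences of $z_{1-\theta}$ in $S$}\},
\qquad\text{so that}\quad \E W=m(a-b).
\]
The gap $K=|W|$ is a function of $S$ alone.
Let $z_c$ be the more frequent of $z_0,z_1$ in $S$, with $c=0$ in a tie, and let $r=b/a\in[0,1)$.
The likelihood of $S$ under $\theta=1-c$ is $r^K$ times its likelihood under $\theta=c$, where $0^0=1$.
Hence $\bP[\theta=c\mid S]=(1+t)/2$, with
\[
0\ \le\ t=\frac{1-r^K}{1+r^K}\ \le\ 1-r^K\ \le\ (1-r)K.
\]
Since $W=K$ if $\theta=c$ and $W=-K$ otherwise, we have $\E[W\mid S]=Kt$. Therefore
\begin{equation}\label{eq:key}
(\E t)^2\ \le\ \E[t^2]\ \le\ (1-r)\,\E[Kt]\ =\ (1-r)\,\E W\ =\ \frac{m(a-b)^2}{a}.
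\end{equation}
As $a-b=p\eps$ and $a\ge p/4$, the right side is at most $4mp\eps^2=4/9$, so $\E t\le2/3$.
Given $S$, any guess for $\theta$ is wrong with probability at least $(1-t)/2$, and the mean of this quantity is at least $1/6$.
\end{proof}

The argument needs only $\gamma\le\eps\le1/3$, $np\le1$ and $0<mp\eps^2\le1/9$ to give the bound $np\eps/3$.
\citet{bello2019} take $\eps=\max(\gamma,\sqrt{n/m})$ and $p=2/(27m\eps^2)$.
For $m\ge9n$ these values qualify, and we get twice \eqref{eq:source} on exactly their distributions.
For $m<9n$ their $\eps$ exceeds $1/3$, which makes $(1-3\eps)/4$ negative.
Our choice of $\eps$ covers this range as well.

\section{Relation to the bound for VC classes}

Inequality \eqref{eq:key} uses only that a fair bit exchanges the masses $a>b$ of two examples.
It therefore also proves the lower bound of \citet{massart2006} for binary classification, over the whole range of margins.

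\begin{theorem}\label{thm:binary}
Let $l=1$, let $\gH$ be a class of binary classifiers with VC-dimension $d\ge2$, and let $\gamma\in[0,1]$ and $m\ge d$.
Let $\gP$ consist of the distributions with margin $\gamma$ whose Bayes predictor agrees almost surely with a member of $\gH$. Then
\[
\Mfrak_m(\gP)\ \ge\ \frac1{27}\min\left(\frac{d-1}{\gamma m},\sqrt{\frac{d-1}{m}}\right).
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:proofs}. Theorem~\ref{thm:main} does not depend on it.

\section{Discussion}

We proved the minimax bound for factor-graph predictors by computing a single expectation, $\E W=m(a-b)$.
Compared with the divergence proofs, the chain \eqref{eq:key} replaces the testing inequality, the product rule and the estimate for one example.
Compared with the earlier posterior proofs, it removes the need to bound the absolute gap $|W|$.
We bound only one of the two factors in $t^2$, and the other factor turns $|W|$ back into $W$.

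The remaining ingredients are due to others.
The distributions $D_B$ are those of \citet{bello2019} with different parameter values, and they follow the design of \citet{massart2006}.
Averaging over random bits and treating them one at a time is the idea behind the lemma of \citet{assouad1983}, and working with the posterior follows \citet{devroye1995}.
The value of the bound in \eqref{eq:key} is also known.
Indeed, $\E[t^2]$ is the chi-squared mutual information between $\theta$ and $S$, and its subadditivity \citep[Lemma~A.7]{abbe2019} gives the slightly better bound $m(a-b)^2/(a+b)$ by a longer argument.
The step $t^2\le(1-r)Kt$ is an analogue for counts of the known comparison between triangular discrimination and Jeffreys divergence \citep[see][]{taneja2005}.
What we add is the direct derivation through the expected lead.

Finally, the hypothesis on $\gP$ that is implicit in the original theorem cannot be replaced by asking only for margin $\gamma$ and $f^*\in\gF(G)$.
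Let $\gX$ be finite and $l=3$, and take the scores $\Ind{(y_1,y_2)=g(x)}+2y_1y_3+2y_2y_3$ for all $g:\gX\to\{0,1\}^2$.
This class has $d=|\gX|$, yet all its members always predict $(1,1,1)$.
Its excess risk is thus zero whenever it contains $f^*$.
For this reason $\gP_\gamma$ is defined through the functions $f^{(0)}_{u,v}$, as the dimension is.

\begin{thebibliography}{99}

\bibitem[Abbe and Boix-Adser\`a(2019)]{abbe2019}
E.~Abbe and E.~Boix-Adser\`a.
Subadditivity beyond trees and the chi-squared mutual information.
arXiv:1902.02431, 2019.

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad.
Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[Bello et~al.(2019)]{bello2019}
K.~Bello, A.~Ghoshal and J.~Honorio.
Minimax bounds for structured prediction.
arXiv:1906.00449, 2019.
We refer to this version. A later one is \emph{Minimax bounds for structured prediction based on factor graphs}, AISTATS, PMLR 108:213--222, 2020.

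\bibitem[Cortes et~al.(2016)]{cortes2016}
C.~Cortes, V.~Kuznetsov, M.~Mohri and S.~Yang.
Structured prediction theory based on factor graph complexity.
\emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}, Chapter~14.
Springer, 1996.

\bibitem[Devroye and Lugosi(1995)]{devroye1995}
L.~Devroye and G.~Lugosi.
Lower bounds in pattern recognition and learning.
\emph{Pattern Recognition}, 28(7):1011--1018, 1995.

\bibitem[Hajek and Raginsky(2019)]{hajek2019}
B.~Hajek and M.~Raginsky.
\emph{Statistical Learning Theory}, chapter on minimax lower bounds.
Lecture notes for ECE 543, University of Illinois, 2019.

\bibitem[Kontorovich and Pinelis(2019)]{kontorovich2019}
A.~Kontorovich and I.~Pinelis.
Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model.
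\emph{Annals of Statistics}, 47(5):2822--2854, 2019.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Taneja(2005)]{taneja2005}
I.~J. Taneja.
On symmetric and nonsymmetric divergence measures and their generalizations.
\emph{Advances in Imaging and Electron Physics}, 138:177--250, 2005.

\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:excess}}
\begin{proof}
Given $x$, the predictions $0$ and $1$ for $y_j$ are wrong with probabilities $\eta_j(x)$ and $1-\eta_j(x)$.
These differ by $|2\eta_j(x)-1|$, and $f^*$ attains the smaller one.
Sum over $j$ and average over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}
\begin{proof}
Put $n=d-1$, $\eps=\max(\gamma,\sqrt{n/m})\le1$ and $p=2/(9m\eps^2)\le1/n$, and let $\gH$ shatter $x_1,\dots,x_d$.
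Draw $B\in\{0,1\}^n$ uniformly.
For $i\le n$, give mass $a=p(1+\eps)/2$ to $(x_i,B_i)$ and mass $b=p(1-\eps)/2$ to $(x_i,1-B_i)$, and give the remaining mass to $(x_d,0)$.
This distribution lies in $\gP$.
Flipping $B_i$ exchanges the masses of $(x_i,0)$ and $(x_i,1)$, so \eqref{eq:key} applies and gives $(\E t)^2\le2mp\eps^2=4/9$.
As before, each $B_i$ is guessed wrongly with probability at least $1/6$, at a cost of $p\eps$.
Hence $\Mfrak_m(\gP)\ge np\eps/6=n/(27m\eps)$.
\end{proof}

\end{document}
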